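\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newproof{pf}{Proof}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{An index design attaining the Bayes risk for the product of means in the exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sequential allocation of observations among $n$ populations for Bayes estimation of the product of their means. Each population is given an index which depends on its own posterior only. For every $n$, all costs and every budget, the design which follows the largest index per unit cost has a risk no larger than that of the optimal design for this budget, provided that it may finish its last run on a single population. For Poisson, negative binomial, gamma and related families with conjugate priors, a run is one observation, and an explicit rule is exactly Bayes for all sample sizes at once. We characterize the infinitely divisible families with this property. For Bernoulli and normal populations we bound the last run uniformly in the budget.
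\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider independent populations $P_1,\dots,P_n$, where one observation from $P_i$ costs $c_i>0$, and suppose that the product of their means is to be estimated under squared error loss. Once priors are given, the estimator is the posterior mean, and what remains to be found is the design. \citet{berry} treated fixed sample sizes for Bernoulli populations. More general populations and sequential rules were considered by \citet{shapiro} and \citet{page}, two normal means by \citet{rekab90}, and two stage sampling by \citet{rekab00}. \citet{btt12} proved that a two stage design is first order optimal in the exponential family as the costs tend to zero, and \citet{btt15} gave a nearly second order design for Bernoulli proportions. As far as we know, the optimality theorems for adaptive designs in this literature are all asymptotic, with $n$ and the priors fixed. The Bayes design itself has been computed for two Bernoulli populations \citep{hs96,hs02}, but with $N$ observations the dynamic program has of the order of $N^{2n}$ states.

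We show that this program can be replaced by $n$ separate stopping problems. They define one design, the same for all budgets, which reaches the optimal risk at every budget up to the completion of one run (Theorem \ref{main}). No limit is taken. For a large class of families the design is explicit and exactly optimal (Theorem \ref{exact}), and this class cannot be enlarged among infinitely divisible families (Theorem \ref{converse}). In the Bernoulli and normal cases the last run is short (Theorem \ref{run}). For Bernoulli populations whose priors have enough inverse moments, cutting it off loses only $O(N^{-3})$ (Theorem \ref{third}). Finally, the risk plus cost is minimized exactly for gamma populations with a common shape and cost (Theorem \ref{cost}).

The method draws on bandit theory. The running minimum of an index was used for additive rewards by \citet{mandelbaum} and \citet{weber}, and Lemma \ref{rep} is a multiplicative analogue of the representation of \citet{bank}. The optimality of myopic rules for decreasing additive rewards is classical \citep{fox,gittins}; see \citet{satsangi} for a recent use in estimation with an additive loss. \citet{nash} proved an index theorem for multiplicative rewards under geometric discounting. His index depends on the discount factor and is not the one used here.

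Given $\theta_i$, let the observations $X_{i1},X_{i2},\dots$ from $P_i$ be independent with density $e^{\theta_ix-\psi_i(\theta_i)}$ with respect to a nondegenerate measure, and let the natural parameter space be open. Write $\mu_i=\psi_i'(\theta_i)$ and $\theta=\prod_i\mu_i$. The $\theta_i$ are independent and have arbitrary nondegenerate priors. Let $\F_{ik}=\sigma(X_{i1},\dots,X_{ik})$ and $M_{ik}=E[\mu_i\mid\F_{ik}]$. Except in Theorem \ref{converse}, we assume that
\begin{equation}\label{A}
E\mu_i^2<\infty,\qquad \mu_i\neq0\ \text{ and }\ M_{ik}\neq0\ \text{ a.s., for all } i,k .
\end{equation}
The second requirement holds when the means are positive, and for normal populations with normal priors of nonzero mean.

\section{The Bayes risk}

At each step a design $\mathcal P$ either stops or selects a population, using the past data and possibly an independent randomization. Its final counts $m=(m_1,\dots,m_n)$ are a.s. finite. All designs are defined on the same array $(X_{il})$. For a vector $k$ of counts, let $\F_k$ be generated by the $\F_{ik_i}$ and the randomization, so that $\{m=k\}\in\F_k$. If $\Lambda_i$ is an integrable function of $\theta_i$ and $(X_{il})_{l\ge1}$, independence gives
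\begin{equation}\label{prod}
E\Big[\prod_i\Lambda_i\ \Big|\ \F_k\Big]=\prod_iE[\Lambda_i\mid\F_{ik_i}].
\end{equation}
Thus the Bayes estimator is $\hat\theta=\prod_iM_{im_i}$. With $Y_{ik}=M_{ik}^2$, its risk is
\begin{equation}\label{risk}
R(\mathcal P)=E(\hat\theta-\theta)^2=E\theta^2-E\prod_iY_{im_i}.
\end{equation}
Let $R^*(B)$ be the infimum of $R(\mathcal P)$ over all designs with $\sum_ic_im_i\le B$ a.s. The estimator after $t$ observations is denoted by $\hat\theta_t$. The \emph{relative gain} of one observation is
\[
r_{ik}=\Var(M_{i,k+1}\mid\F_{ik})/Y_{ik},\quad\text{so that}\quad E[Y_{i,k+1}\mid\F_{ik}]=(1+r_{ik})Y_{ik}.
\]

We use the following fact on optimal stopping \citep[Chapter 4]{crs}. Let $(Z_l)$ be adapted and integrable, with $E\sup_lZ_l^+<\infty$. The first time at which $Z_l$ is at least the optimal value of continuing is an optimal stopping time if it is a.s. finite, and it is finite when $Z_l\to-\infty$ a.s. In our applications the integrability follows from Doob's inequality, which gives $E\sup_kY_{ik}<\infty$.

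\section{Lower bound for the Bayes risk}

Fix one population and omit its subscript. For $x\ge0$ put
\[
H_k(x)=\operatorname*{ess\,sup}_{\tau>k}E\big[e^{-x(\tau-k)}Y_\tau\mid\F_k\big],
\]
where $\tau$ ranges over finite stopping times. This is a function of $x$ and of the current posterior. Let $Q_k=E[\mu^2\mid\F_k]$. Then $H_k(0)=Q_k>Y_k$ and $H_k(x+y)\le e^{-y}H_k(x)$ for $y\ge0$. Being a finite supremum of continuous, convex, decreasing functions, $H_k$ is continuous on $[0,\infty)$. We define the \emph{index} $\gamma_k>0$ as the unique solution of
\[
H_k(\gamma_k)=Y_k .
\]
It is the largest rate of growth of the squared posterior mean that further sampling can sustain. The choice $\tau=k+1$ and the bound $H_k(x)\le e^{-x}Q_k$ give
\begin{equation}\label{crude}
\log(1+r_k)\le\gamma_k\le\log(Q_k/Y_k).
\end{equation}
Both $Q_k$ and $Y_k$ tend to $\mu^2\neq0$, so $\gamma_k\to0$ a.s.

Let $\ug_k=\min_{l\le k}\gamma_l$, and call $k$ a \emph{record} if $\gamma_k=\ug_k$. There are infinitely many records, the first being $0$. Put
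\[
\Lambda=\mu^2\exp\Big(-\sum_{l\ge0}\ug_l\Big).
\]

\begin{lem}\label{rep}
For every $k$,
\[
Y_k\le E[\Lambda\mid\F_k]\,\exp\Big(\sum_{l<k}\ug_l\Big)\quad\text{a.s.},
\]
with equality on the event that $k$ is a record.
\end{lem}

\begin{pf}
For $x>0$, we have $Y_l\ge H_l(x)$ exactly when $\gamma_l\le x$. Hence, from any starting time, the first $l$ with $\gamma_l\le x$ is an optimal time for stopping $e^{-xl}Y_l$. By the Markov property of the posterior, this remains true when $x$ is a random value known at the starting time.

Let $Z_k=Y_k\exp(-\sum_{l<k}\ug_l)$, and let $0=\tau_0<\tau_1<\cdots$ be the records. Then $\tau_{j+1}$ is the first $l>\tau_j$ with $\gamma_l\le\gamma_{\tau_j}$, so it attains $H_{\tau_j}(\gamma_{\tau_j})=Y_{\tau_j}$. Also $\ug_l=\gamma_{\tau_j}$ for $\tau_j\le l<\tau_{j+1}$. Therefore $(Z_{\tau_j})$ is a martingale. It is dominated by $\sup_kY_k$ and converges to $\Lambda$, whence $Z_{\tau_j}=E[\Lambda\mid\F_{\tau_j}]$.

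Now let $k^+$ be the first record not smaller than $k$. It is the first $l\ge k$ with $\gamma_l\le\ug_k$. So it is optimal from time $k$ for $x=\ug_k$, and in particular it is no worse than stopping at $k$. This gives
\[
E[\Lambda\mid\F_k]=E[Z_{k^+}\mid\F_k]\ge Z_k,
\]
with equality when $k^+=k$. \qed
\end{pf}

Restoring the subscripts, define
\[
W=\prod_i\Lambda_i,\qquad \Gamma(k)=\sum_i\sum_{l<k_i}\ug_{il}.
\]
The weight $W$ and the function $\Gamma$ depend on the array of observations and not on the design.

\begin{thm}\label{lower}
Every design satisfies
\[
R(\mathcal P)\ge E\theta^2-E\big[We^{\Gamma(m)}\big].
\]
Equality holds if each $m_i$ is a.s. a record of $P_i$.
\end{thm}

\begin{pf}
The variable $\Gamma(k)$ is $\F_k$-measurable. By Lemma \ref{rep} and (\ref{prod}),
\begin{equation}\label{cond}
\prod_iY_{ik_i}\le E\big[We^{\Gamma(k)}\mid\F_k\big],
\end{equation}
with equality where every $k_i$ is a record. Integrate over $\{m=k\}$, sum over $k$ and use (\ref{risk}). \qed
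\end{pf}

\section{The index procedure}

By Theorem \ref{lower}, a good design should make $\Gamma(m)$ large and end at records. The following design $\mathcal I_B$, for a budget $B>0$, does both on every sample path. It starts from $m=0$.

\begin{description}
\item[Selection] Choose a population $P_i$ which maximizes $\gamma_{im_i}/c_i$. The maximum is called the \emph{level}.
\item[Run] Take an observation from $P_i$, and continue with $P_i$ as long as its index is strictly larger than it was at selection. Then stop if the total cost has reached $B$, and make a new selection otherwise.
\end{description}

The budget affects only the time of stopping. Let $J$ be the number of observations in the last run. The cost incurred before this run is less than $B$. The central result of the paper is the following.

\begin{thm}\label{main}
(a) For every $n$, all priors satisfying (\ref{A}), all costs and every $B>0$,
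\[
R(\mathcal I_B)\le R^*(B).
\]
(b) Let $c_1=\dots=c_n=1$, and let $\mathcal I_N^0$ be $\mathcal I_N$ stopped after exactly $N$ observations. Let $x$ be the level of the last run, $D<J$ the number of its observations which are cut off, and $\gamma^*$ the index of its population at time $N$. Then
\[
0\le R(\mathcal I^0_N)-R^*(N)\le E\big[\theta^2D(\gamma^*-x)\big].
\]
\end{thm}

\begin{pf}
A run takes one population from a record to the next and leaves the others unchanged. Hence all counts are records at the end of a run, and the levels never increase. If observation $l+1$ from $P_i$ is taken in a run of level $x'$, then $\ug_{il}=c_ix'$. At the start of a run of level $x$, all current indices satisfy $\gamma_{im_i}\le c_ix$. Consequently, during such a run and at its end,
\begin{equation}\label{threshold}
\ug_{il}\ge c_ix\quad(l<m_i),\qquad \ug_{il}\le c_ix\quad(l\ge m_i).
\end{equation}
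It follows that, for every vector $k$,
\begin{equation}\label{knap}
\Gamma(m)-\Gamma(k)\ge x\sum_ic_i(m_i-k_i).
\end{equation}
Let $m$ be the final counts of $\mathcal I_B$, and $k$ those of any design which spends at most $B$. The right side of (\ref{knap}) is then nonnegative. Theorem \ref{lower}, with equality for $\mathcal I_B$, proves (a).

For (b), let $m$ be the counts at time $N$. By (\ref{knap}) and Theorem \ref{lower}, $R^*(N)\ge E\theta^2-E[We^{\Gamma(m)}]$. Finishing the run adds $xD$ to $\Gamma$, so the case of equality in (\ref{cond}) gives
\[
E\big[We^{\Gamma(m)}\big]=E\big[e^{-xD}\hat\theta_{N+D}^2\big].
\]
The definition of the index gives $E\hat\theta_N^2\ge E[e^{-\gamma^*D}\hat\theta_{N+D}^2]$. Hence
\[
R(\mathcal I_N^0)-R^*(N)\le E\big[(e^{-xD}-e^{-\gamma^*D})\,\hat\theta^2_{N+D}\big].
\]
Since $\gamma^*>x$ when $D>0$, the difference of exponentials lies between $0$ and $D(\gamma^*-x)$. Conditional Jensen's inequality at time $N+D$ completes the proof. \qed
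\end{pf}

Part (a) can be applied conditionally on earlier data. Thus the second stage of any two stage design can be replaced by the index design with the same budget, without increasing the estimation risk and at the extra cost of at most one run. Note also that the proofs so far remain valid if $\mu_i$ is replaced by any nondegenerate function of $\theta_i$ satisfying (\ref{A}).

\section{Exactly optimal design}

From now on the priors are conjugate, with density proportional to $e^{a\vartheta-s\psi(\vartheta)}$ on the natural parameter space. Here $s>0$, $a/s$ lies in the mean space, and an observation $x$ changes $(a,s)$ into $(a+x,s+1)$. Let $V$ be the variance function, defined by $V(\psi')=\psi''$, and put
\[
h(\mu)=V(\mu)/\mu^2,\qquad M=E_{a,s}\,\mu,\qquad U=E_{a,s}V(\mu).
\]
By \citet{dy}, $M=a/s$. The next posterior mean is thus $(a+X)/(s+1)$, so that $\Var\mu=\operatorname{Cov}(\mu,X)=\Var X/(s+1)$. Since $\Var X=U+\Var\mu$, we obtain
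\begin{equation}\label{r}
\Var\mu=\frac Us,\qquad r(a,s)=\frac{\Var\mu}{(s+1)M^2}=\frac{U}{s(s+1)M^2}.
\end{equation}

Call a sampling rule \emph{uniformly Bayes} if, with unit costs, its first $N$ observations attain $R^*(N)$ for every $N$. Consider the condition
\begin{equation}\label{V}
\text{the mean space is }(0,\infty)\quad\text{and}\quad V(\mu)\le\mu V'(\mu)\le2V(\mu).
\end{equation}

\begin{thm}\label{exact}
Suppose that each population satisfies (\ref{V}); the families may differ. Then $\gamma_{ik}=\log(1+r_{ik})$ and every run consists of one observation. Consequently the rule which always observes a population with the largest gain $r$ is uniformly Bayes. With unequal costs, $\mathcal I_B$ spends less than $B+\max_ic_i$ and has risk at most $R^*(B)$.
\end{thm}

\begin{pf}
The observations are nonnegative. We claim that for $x\ge0$,
\begin{equation}\label{mono}
r(a+x,s+1)\le r(a,s+1)\le r(a,s).
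\end{equation}
The second moments involved are finite, because $e^{-\psi}$ is decreasing and $e^{x\vartheta-\psi(\vartheta)}$ is bounded for $x>0$. Let $E^{(j)}$ denote expectation under the law $(a,s)$ reweighted by $\mu^j$. By monotone likelihood ratio, these laws increase stochastically with $a$ and decrease with $s$. From (\ref{r}),
\[
r=\frac{u}{(1-u)(s+1)},\qquad\text{where}\quad u=\frac{\Var\mu}{E\mu^2}=\frac1sE^{(2)}h(\mu).
\]
By (\ref{V}), $h$ is nonincreasing, which proves the first inequality in (\ref{mono}). Also
\[
r=\frac{1}{a(s+1)}E^{(1)}\big[V(\mu)/\mu\big],
\]
and $V(\mu)/\mu$ is nondecreasing, which proves the second.

So $r_k$ is nonincreasing along every path. It follows that $(1+r_k)^{-(l-k)}Y_l$, $l\ge k$, is a nonnegative supermartingale. With (\ref{crude}) this gives $\gamma_k=\log(1+r_k)$. Every time is therefore a record, and Theorem \ref{main} applies with $J=1$ and $D=0$. \qed
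\end{pf}

Condition (\ref{V}) holds for the Tweedie families $V=\mu^p$ with $1\le p\le2$, and for the following families, where $\kappa s>1$:
\[
\begin{array}{lll}
\text{Poisson,}&V=\mu,& r=\dfrac{1}{a(s+1)};\\[2.5ex]
\text{gamma,}&V=\mu^2/\kappa,& r=\dfrac{1}{(\kappa s-1)(s+1)};\\[2.5ex]
\text{negative binomial,}&V=\mu+\mu^2/\kappa,\quad& r=\dfrac{1+\kappa s/a}{(\kappa s-1)(s+1)}.
\end{array}
\]
The same argument settles the odds ratio. Under a Beta$(a,b)$ posterior with $a,b>2$, a Bernoulli observation multiplies the posterior mean of $p/(1-p)$ by $1+1/a$ or $1-1/b$. The gain is $1/(ab)$, and it is the same for $(1-p)/p$. It decreases along every path, so observing the population with the smaller product $ab$ is uniformly Bayes.

The next result is a converse to Theorem \ref{exact}.

\begin{thm}\label{converse}
Consider a family which has a conjugate prior with $E\mu^2<\infty$. Suppose that a uniformly Bayes rule exists whenever $P_1$ is from this family, with such a prior and $a\ne0$, and $P_2$ is Poisson with a conjugate prior. Then, after a change of sign if necessary, the mean space is $(0,\infty)$ and $0\le\mu V'\le2V$. If the family is infinitely divisible, it satisfies (\ref{V}).
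\end{thm}

\begin{pf}
Let $r_1$ be the initial gain of $P_1$, and $r_1'$ its gain after one observation, set equal to $0$ if the posterior mean vanishes. Suppose that $r_1'>r_1$ with positive probability. Give $P_2$ a prior with $s=1$ whose gain $r_2$ satisfies $r_1<r_2<3r_1/2$ and $\Pr(r_1'>r_2)>0$. A rule which is Bayes for $N=1$ must start with $P_2$. The gain of $P_2$ then falls to at most $2r_2/3<r_1$, so this rule has
\[
E\hat\theta_2^2\le(1+r_1)(1+r_2)\hat\theta_0^2 .
\]
Starting with $P_1$ and then following the larger gain exceeds this bound by $E[\hat\theta_1^2(r_1'-r_2)^+]>0$. This is a contradiction, so $r_1'\le r_1$ a.s.

Let $(a_0,s_0)$ be a prior with finite second moment. If $s$ is large and $a/s$ stays in a compact part of the mean space, the density of $(a,s)$ relative to $(a_0,s_0)$ is bounded. Dominated convergence shows that $U$ is continuous there, and Laplace's method gives $s^2r(a,s)\to h(\mu)$ as $s\to\infty$ and $a/s\to\mu\ne0$.

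Fix $\mu\ne0$ and a point $x$ of the closed support. Starting from $a=s\mu$, apply the inequality $r(a+x,s+1)\le r(a,s)$, which holds by continuity, $\lfloor us\rfloor$ times. For small $u>0$, letting $s\to\infty$ gives
\[
h\Big(\frac{\mu+ux}{1+u}\Big)\le(1+u)^2h(\mu),\qquad\text{and hence}\qquad(x-\mu)h'(\mu)\le2h(\mu).
\]

The mean space is the interior of the convex hull of the support. Suppose that it has a finite endpoint $e\ne0$. Taking $x\ne e$ in the last inequality shows that $h$, and so $V$, is bounded away from zero near $e$. This is impossible, since the natural parameter $\int d\mu/V(\mu)$ is unbounded near a finite endpoint. If both endpoints are infinite, then $h'=0$, which contradicts $V(0)>0$. So, up to sign, the mean space is $(0,\infty)$. Letting $x\to\infty$ gives $\mu V'\le2V$, and $x=0$ gives $V'\ge0$.

For an infinitely divisible family on $[0,\infty)$, the L\'evy--Khintchine formula gives $\psi'(\vartheta)=d+\int_0^\infty xe^{\vartheta x}\nu(dx)$ with $d\ge0$. This function is log-convex, so $V/\mu=(\log\psi')'$ is nondecreasing, that is, $V\le\mu V'$. \qed
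\end{pf}

For a Bernoulli mean with a Beta$(a,b)$ posterior, where $b=s-a$, the gain is $r=b/\{a(s+1)^2\}$. Take the priors Beta$(1,1)$ and Beta$(1,3)$. Then $r_1=1/9<r_2=3/25$. A failure raises $r_1$ to $1/8$, while any observation lowers $r_2$ to at most $1/9$. As in the proof above, the Bayes design starts with $P_2$ if $N=1$ and with $P_1$ if $N=2$. Thus no design which ignores the budget can satisfy Theorem \ref{main}(a) without some excess.

\section{Length of the last run}

We now consider Bernoulli populations, and normal populations with known variance $\sigma^2$. Their index is close to the one step gain.

\begin{lem}\label{bounds}
Let $s\ge1$ and $M=a/s\neq0$. Put $\Delta=13/\{M(1-M)\}$ in the Bernoulli case and $\Delta=4\sigma^2/M^2$ in the normal case. If $s>\Delta$, then
\[
\frac{h(M)}{(s+1)^2}\le e^\gamma-1\le\frac{h(M)}{s(s-\Delta)}.
\]
\end{lem}

\begin{pf}
We have $U=M(1-M)s/(s+1)$ and $U=\sigma^2$ respectively. The lower bound follows from (\ref{crude}) and (\ref{r}).

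For the upper bound, count time from the state $(a,s)$. Let $U_l=E[V(\mu)\mid\F_l]$ and $T_l=1/s-1/(s+l)$, so that $r_lY_l=U_l(T_{l+1}-T_l)$. For a bounded stopping time $\tau$, put $G=E(M_\tau-M)^2$ and $A=ET_\tau^2$. The variable $U_l$ is a $K$-Lipschitz function of $M_l$, with $K=1$ and $K=0$ respectively. Summing the conditional variances of the increments gives $E(U_\tau-U)^2\le K^2G$. Therefore
\[
G=E\sum_{l<\tau}r_lY_l=E[U_\tau T_\tau]\le U\,ET_\tau+K\sqrt{GA}.
\]
Let $\Omega_l=s^2T_l+s^3T_l^2\le2s^2T_l$. Its derivative in $l$ is $(1+2u)(1-u)^2$, where $u=sT_l\in[0,1)$, so its increments lie in $[0,1]$. Using $Y_l\ge M^2+2M(M_l-M)$ and the martingale property, we get
\begin{align*}
E\sum_{l<\tau}Y_l&\ge E\sum_{l<\tau}(\Omega_{l+1}-\Omega_l)Y_l\ge E\big[\{M^2+2M(M_\tau-M)\}\Omega_\tau\big]\\
&\ge s^2M^2(ET_\tau+sA)-4s^2|M|\sqrt{GA}.
\end{align*}
Together these inequalities give
\begin{align*}
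G-\frac{U}{s^2M^2}E\sum_{l<\tau}Y_l&\le\Big(K+\frac{4U}{|M|}\Big)\sqrt{GA}-sUA\\
&\le\frac{(K+4U/|M|)^2}{4sU}\,G\le\frac\Delta sG.
\end{align*}
Put $\nu=h(M)/\{s(s-\Delta)\}$. Since $U\le V(M)$, we have $E\sum_{l<\tau}(r_l-\nu)Y_l\le0$ for every bounded $\tau$. Applying this to the truncations of $\tau$ and summing by parts,
\[
E\big[(1+\nu)^{-\tau}Y_\tau\big]-Y_0=\sum_{l\ge0}(1+\nu)^{-l-1}E\big[(r_l-\nu)Y_l;\ l<\tau\big]\le0 .
\]
Dominated convergence extends this to finite $\tau$. Hence $\gamma\le\log(1+\nu)$. \qed
\end{pf}

Write $\Pr_\mu$ and $E_\mu$ for probability and expectation given the true means. For each population define
\[
w=\mu(1-\mu),\ \ \ell=1/w\quad\text{(Bernoulli)},\qquad w=|\mu|,\ \ \ell=1+\sigma^2/\mu^2\quad\text{(normal)}.
\]

\begin{thm}\label{run}
Let $P_i$ be Bernoulli or normal with a conjugate prior, the other populations being arbitrary. There is a constant $C_i$, depending only on this prior and on $\sigma_i$, such that for $\mu_i\ne0$, all costs, all $B$ and all integers $j\ge1$,
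\[
{\Pr}_\mu(\text{the last run is on }P_i\text{ and }J>j)\le C_i\exp\big(-\sqrt{j/\ell_i}\,/C_i\big).
\]
\end{thm}

\begin{pf}
Omit the subscript $i$, let $(a_0,s_0)$ be the prior, and let $C$ denote varying constants of the stated kind. Let $S_l$ be the sum of the first $l$ observations. The maximal form of Bernstein's inequality, or its Gaussian counterpart, gives for every integer $q\ge1$
\begin{equation}\label{bern}
{\Pr}_\mu\Big(\max_{l\le q}|S_l-l\mu|>wq/96\Big)\le2e^{-q/(C\ell)}.
\end{equation}
Let $\mathcal A(k_0)$ be the event that $|S_l-l\mu|\le w\max(l,k_0)/32$ for all $l$. For $k_0\ge\ell$, taking $q=k_0,2k_0,4k_0,\dots$ shows that its complement has probability at most $Ce^{-k_0/(C\ell)}$.

We have $|a_0-s_0\mu|\le Cw\ell$. On the interval $|M-\mu|\le w/2$ we have $|(\log h)'(M)|\le4/w$ and $\Delta\le C\ell$. Hence, if $k_0/\ell$ is large enough, Lemma \ref{bounds} gives on $\mathcal A(k_0)$
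\begin{equation}\label{good}
|M_l-\mu|\le\frac w{16},\qquad \frac{h(\mu)}{Cl^2}\le e^{\gamma_l}-1\le\frac{Ch(\mu)}{l^2}\qquad(l\ge k_0).
\end{equation}

Put $z=j/\ell$ and $k_0=\lceil\sqrt{j\ell}\,\rceil$. We may suppose that $z$ is large, since otherwise the assertion is trivial. By summing over $j,2j,4j,\dots$, it suffices to bound by $Ce^{-\sqrt z/C}$ the probability of the event $\mathcal E$ that the last run is on this population and $j<J\le2j$.

Let $k_1$ be the count of the population at the first time when the total cost is at least $B-2jc$. This is a stopping time of the design, so (\ref{bern}) applies to the next $3j$ observations of the population. Let $\mathcal A'$ be the event that their centered partial sums are all at most $wj/32$ in absolute value. Its complement has probability at most $2e^{-z/C}$. We show that $\mathcal E\cap\mathcal A(k_0)\cap\mathcal A'$ is empty.

On this event, let $k$ be the count at the start of the last run. The total cost at that time lies in $[B-2jc,B)$, so $k_1\le k<k_1+2j$. The average $\bar X$ of observations $k+1,\dots,k+j$ therefore satisfies $|\bar X-\mu|\le w/16$. Moreover $\gamma_{k+j}>\gamma_k$, because $J>j$.

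Suppose first that $k\ge k_0$. With $s=s_0+k$ and $u=j/(s+j)$, we have $|M_{k+j}-M_k|=u|\bar X-M_k|\le uw/8$. For large $z$, Lemma \ref{bounds} gives
\[
\frac{e^{\gamma_{k+j}}-1}{e^{\gamma_k}-1}\le\frac{h(M_{k+j})}{h(M_k)}\Big(\frac{s+1}{s+j}\Big)^2\Big(1-\frac{Cu}{z}\Big)^{-1}\le e^{u/2}e^{-u}e^{u/4}<1,
\]
which is a contradiction.

Suppose next that $k<k_0$. The state $(a,s)$ at count $k$ has $|a|\le C|\mu|k_0$ and $s+1\le Ck_0$. In the Bernoulli case $b/(s+1)\ge1/(Ca)$, so $r_k\ge1/(C\mu^2k_0^3)$. In the normal case $r_k\ge\sigma^2/(Ca^2)$. In both cases
\[
e^{\gamma_k}-1\ge r_k\ge\frac{h(\mu)\ell}{Ck_0^3}\ge\frac{h(\mu)\sqrt z}{Cj^2}.
\]
But $e^{\gamma_{k+j}}-1\le Ch(\mu)/j^2$ by (\ref{good}), which is again a contradiction for large $z$. \qed
\end{pf}

Suppose that all populations are Bernoulli or normal. If the $C_i$ and $\ell_i$ are bounded, the theorem gives $E_\mu J=O(\log^2(2n))$ uniformly in the budget and the costs. In general it gives $E_\mu J\le\sum_iC_i'\ell_i$. For Bernoulli populations whose beta priors have both parameters larger than $1$, it follows that $\sup_BEJ<\infty$.

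When no excess at all is allowed, the design is still optimal beyond the second order.

\begin{thm}\label{third}
Fix $n$ Bernoulli populations with unit costs, and beta priors whose parameters all exceed $7$. Then
\[
R(\mathcal I_N^0)-R^*(N)=O(N^{-3}).
\]
\end{thm}

\begin{pf}
Constants may now depend on $n$ and on all the priors. Let $L=\max_i\ell_i$, so that $EL^7<\infty$ and $1/L\le h(\mu_i)\le L$. By Theorem \ref{main}(b), it suffices to show that
\[
E_\mu[D(\gamma^*-x)]\le CL^7/N^3=CLz^{-3},\qquad\text{where } z=N/L^2 .
\]
The indices are bounded by (\ref{crude}), since $Q/Y\le1+1/a$. Theorem \ref{run} gives $E_\mu J^2\le CL^2$. We may thus suppose that $z$ is large.

Let $k_0=\lfloor\varepsilon(N^2/L)^{1/3}\rfloor$, with a small constant $\varepsilon$, so that $k_0/L$ is of order $z^{2/3}$. Let $\mathcal A$ be the intersection of the events $\mathcal A(k_0)$ of the $n$ populations. Its complement has probability at most $Cz^{-6}$, and by the Cauchy--Schwarz inequality it contributes at most $CLz^{-3}$.

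At time $N$ some population has at least $N/n$ observations. On $\mathcal A$, (\ref{threshold}) and (\ref{good}) therefore give $x\le CL/N^2$. Let $k$ be the count at which the last run starts, so that $x=\gamma_k$. Since always $r_k\ge1/\{C(k+1)^3\}$, we have $k\ge k_0$ if $\varepsilon$ is small. Then (\ref{good}) gives $k\ge N/(CL)$.

During the run the posterior mean moves by at most $J/k$ and stays within $w/16$ of the true mean. So $h(M)$ changes by a factor of at most $1+CLJ/k$. Lemma \ref{bounds}, applied at the start of the run and at time $N$, yields
\[
\gamma^*-x\le CxLJ/k\le CL^3J/N^3 .
\]
The contribution of $\mathcal A$ is thus at most $CL^5/N^3$. \qed
\end{pf}

\section{Optimal design with cost}

In the criterion of \citet{btt12} the budget is not fixed: one minimizes $R(\mathcal P)+E\sum_ic_im_i$. We solve this problem for gamma populations with a common known shape $\kappa$ and a common cost $c$, which includes exponential lifetimes. Let the priors be $(a_i,s_i)$ with $\kappa s_i>1$.

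An observation in the state $(a,s)$ multiplies $\hat\theta$ by
\[
\xi_s=\frac{s}{s+1}\cdot\frac{a+X}{a},\qquad\text{where}\quad\frac a{a+X}\sim\text{Beta}(\kappa s+1,\kappa).
\]
This law does not involve $a$, so the factors are independent. They have mean one. Arrange the numbers $s_i+k$, for $1\le i\le n$ and $k\ge0$, as $s_{(1)}\le s_{(2)}\le\cdots$. Define
\[
b_t=\inf_{\tau\ge1}\frac{E\tau}{E\prod_{l=1}^{\tau}\xi_{s_{(t+l)}}^2-1},
\]
where $\tau$ is a stopping time for the successive factors. These constants do not depend on $c$ or on the $a_i$.

\begin{thm}\label{cost}
For every $n$ and $c>0$, the following design minimizes $R(\mathcal P)+cE\sum_im_i$. Always observe a population with the largest index, that is, with the smallest $s_i+m_i$. Stop at the first $t\ge0$ such that $\hat\theta_t^2\le cb_t$.
\end{thm}

\begin{pf}
If $\beta\sim\text{Beta}(\alpha,\kappa)$, Malmst\'en's formula for the logarithm of the gamma function gives
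\[
\log E\beta^u=\int_0^\infty(e^{-ux}-1)\frac{e^{-\alpha x}(1-e^{-\kappa x})}{x(1-e^{-x})}\,dx,\qquad u\ge0 .
\]
The L\'evy density here decreases with $\alpha$. Hence, for $s\le s'$, the factor $\xi_s$ is distributed as $\eta\xi_{s'}$, where $\eta>0$ is independent of $\xi_{s'}$ and $E\eta=1$.

By (\ref{risk}), we must maximize $E[\hat\theta^2-c\sum_im_i]$. Relax the problem by allowing the factors to be drawn in any order, each at most once. Let $v_q(y,\mathcal S)$ be the optimal value when the current estimate is $y$, the unused factors are indexed by the multiset $\mathcal S$, and at most $q$ more may be drawn. We claim that for $s\le s'$ and any multiset $\mathcal T$,
\[
Ev_q(y\eta,\mathcal T\cup\{s'\})\ge v_q(y,\mathcal T\cup\{s\}).
\]
To see this, imitate any rule for the problem on the right. Ignore $\eta$ until the rule asks for $\xi_s$; then draw $\xi_{s'}$ and report $\eta\xi_{s'}$. If this request is made, the two payoffs agree. If not, the final squared estimate is multiplied by the independent variable $\eta^2$, and $E\eta^2\ge1$. This proves the claim.

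Replacing $y$ by $y\xi_{s'}$ and averaging gives, for $s\le s'$ in $\mathcal S$,
\[
Ev_q(y\xi_s,\mathcal S\setminus\{s\})\ge Ev_q(y\xi_{s'},\mathcal S\setminus\{s'\}).
\]
So, for every finite horizon, it is optimal to draw the factors in the order $s_{(1)},s_{(2)},\dots$ This order is feasible in the original problem. The payoff of any design is the limit of the payoffs of its truncations, so the same order is optimal without a horizon.

It remains to stop the sequence $\hat\theta_t^2-ct$, which tends to $-\infty$. By the definition of $b_t$, stopping at $t$ is at least as good as continuing exactly when $\hat\theta_t^2\le cb_t$. The fact quoted in Section 2 completes the proof. \qed
\end{pf}

\section{Conclusion}

The squared Bayes estimator of a product factors over the populations, and each factor is bounded by a martingale times the exponential of a sum of nonincreasing terms. This turns the allocation problem into a choice of the largest terms, which the index design makes correctly on every sample path. It therefore attains the optimal risk for every budget and any number of populations, up to the completion of one run, and with no excess under condition (\ref{V}) and equal costs. We have not found the exact design for Bernoulli or normal means when no excess is permitted, nor the exact design for risk plus cost outside the case of Theorem \ref{cost}.

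\begin{thebibliography}{99}

\bibitem[Bank and El Karoui(2004)]{bank}
Bank, P., El Karoui, N., 2004. A stochastic representation theorem with applications to optimization and obstacle problems. Ann. Probab. 32, 1030--1067.

\bibitem[Benkamra et al.(2012)]{btt12}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2012. Two stage design for estimating the product of means with cost in the case of the exponential family. arXiv:1202.5325.

\bibitem[Benkamra et al.(2015)]{btt15}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2015. Nearly second order three-stage design for estimating a product of several Bernoulli proportions. J. Statist. Plann. Inference 167, 90--101.

\bibitem[Berry(1974)]{berry}
Berry, D. A., 1974. Optimal sampling schemes for estimating system reliability by testing components. I: Fixed sample sizes. J. Amer. Statist. Assoc. 69, 485--491.

\bibitem[Chow et al.(1971)]{crs}
Chow, Y. S., Robbins, H., Siegmund, D., 1971. Great Expectations: The Theory of Optimal Stopping. Houghton Mifflin, Boston.

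\bibitem[Diaconis and Ylvisaker(1979)]{dy}
Diaconis, P., Ylvisaker, D., 1979. Conjugate priors for exponential families. Ann. Statist. 7, 269--281.

\bibitem[Fox(1966)]{fox}
Fox, B., 1966. Discrete optimization via marginal analysis. Management Sci. 13, 210--216.

\bibitem[Gittins(1979)]{gittins}
Gittins, J. C., 1979. Bandit processes and dynamic allocation indices. J. Roy. Statist. Soc. Ser. B 41, 148--177.

\bibitem[Hardwick and Stout(1996)]{hs96}
Hardwick, J., Stout, Q. F., 1996. Optimal allocation for estimating the mean of a bivariate polynomial. Sequential Anal. 15, 71--90.

\bibitem[Hardwick and Stout(2002)]{hs02}
Hardwick, J., Stout, Q. F., 2002. Optimal few-stage designs. J. Statist. Plann. Inference 104, 121--145.

\bibitem[Mandelbaum(1986)]{mandelbaum}
Mandelbaum, A., 1986. Discrete multi-armed bandits and multi-parameter processes. Probab. Theory Related Fields 71, 129--147.

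\bibitem[Nash(1980)]{nash}
Nash, P., 1980. A generalized bandit problem. J. Roy. Statist. Soc. Ser. B 42, 165--169.

\bibitem[Page(1987)]{page}
Page, C., 1987. Sequential designs for estimating products of parameters. Sequential Anal. 6, 351--371.

\bibitem[Rekab(1990)]{rekab90}
Rekab, K., 1990. Asymptotic optimality of experimental designs in estimating a product of means. J. Appl. Math. Stochastic Anal. 3, 15--25.

\bibitem[Rekab and Tahir(2000)]{rekab00}
Rekab, K., Tahir, M., 2000. A two-stage sequential allocation scheme for estimating the product of several means. Stochastic Anal. Appl. 18, 289--298.

\bibitem[Satsangi(2026)]{satsangi}
Satsangi, Y., 2026. Greedy resource allocation for online estimation of independent Bernoulli processes. arXiv:2611.36123.

\bibitem[Shapiro(1985)]{shapiro}
Shapiro, C. P., 1985. Allocation schemes for estimating the product of positive parameters. J. Amer. Statist. Assoc. 80, 449--454.

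\bibitem[Weber(1992)]{weber}
Weber, R., 1992. On the Gittins index for multiarmed bandits. Ann. Appl. Probab. 2, 1024--1033.

\end{thebibliography}

\end{document}
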